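# On tensorizing the variational distance with $k$ continuous statistics per coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two $n$-fold product measures on finite sets, the marginal total variation distances determine the variational distance up to a factor of order $\sqrt n$, and no better. We ask what is achievable when each coordinate may report any $k$ real numbers depending continuously on its two marginals. If the statistics may be chosen with knowledge of $n$, the optimal gap between upper and lower bounds is $n^{1/(4k)}$, up to absolute constants. Thus one well-chosen divergence achieves $n^{1/4}$, and a bounded gap takes $\Theta(\log n)$ numbers. In contrast, no finite list of continuous statistics fixed independently of $n$ improves on the order $\sqrt n$. Neither does any finite list of $f$-divergences, even one that depends on $n$. Finally, for $n\ge2$ and small $\varepsilon$, a gap of $1+\varepsilon$ is achievable with $O(\varepsilon^{-1/2}\log n)$ continuous statistics, which is optimal up to a factor $O(\log(1/\varepsilon))$.

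## 1 Introduction

The KL-divergence or Hellinger distance between two product measures can be recovered from one number per coordinate. Total variation behaves differently. If $\boldsymbol\delta$ is the sequence of marginal TV distances, then Kontorovich [2025] showed that
$$
c\min\{1,\|\boldsymbol\delta\|_2\}\;\le\;\|P^\otimes_{1:n}-Q^\otimes_{1:n}\|_{\mathsf{TV}}\;\le\;\min\{1,\|\boldsymbol\delta\|_1\},
$$
and that every estimate in terms of $\boldsymbol\delta$ leaves a gap of order $\sqrt n$. Avital et al. [2026] have since found a formula that is accurate up to constants. It takes from each coordinate a whole function, which is then evaluated at a point determined by all the coordinates together.

This leaves open what causes the $\sqrt n$ gap. Is the marginal TV distance the wrong number to record, or is one number too few? How much would a second number help? We determine the optimal tradeoff between the number of statistics and the gap.

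**Notation.** A *pair* $\pi=(P,Q)$ consists of two distributions on a finite set, its alphabet. For $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ with $\pi_i=(P_i,Q_i)$, put
$$
V(\boldsymbol\pi)=\|P_1\otimes\dots\otimes P_n-Q_1\otimes\dots\otimes Q_n\|_{\mathsf{TV}}.
$$
We write $\pi^m$ for the tuple of $m$ copies of $\pi$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants, which may change from line to line.

A *$k$-summary* is a map $S$ from pairs to $\mathbb R^k$ that is continuous on each fixed alphabet. Some regularity is needed, since otherwise a single real number could encode the entire pair. Define $\operatorname{gap}_n(S)$ as the least $g\in[1,\infty]$ such that
$$
V(\boldsymbol\pi)\le g\,V(\boldsymbol\pi')\qquad\text{whenever } S(\pi_i)=S(\pi_i')\text{ for all } i\in[n].
$$
This is the best worst-case ratio of an upper to a lower bound on $V$, when both are arbitrary functions of $S(\pi_1),\dots,S(\pi_n)$. Padding with pairs $(P,P)$ shows that it is nondecreasing in $n$. In this language, the marginal TV distance has $\operatorname{gap}_n\asymp\sqrt n$.

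For $t>0$, define
$$
\psi_\pi(t)=\sum_\omega\frac{(P(\omega)-Q(\omega))^2}{2t\,\big(t(P(\omega)+Q(\omega))+|P(\omega)-Q(\omega)|\big)},
\tag{1}
$$
with $0/0=0$. For real $m\ge1$, let $D_m(\pi)$ be the unique $t$ with $\psi_\pi(t)=1/m$, and let $D_m(\pi)=0$ if $P=Q$. For fixed $t$, (1) is an $f$-divergence, so $D_m$ satisfies the data processing inequality.

Our main result identifies the optimal gap.

**Theorem 1.** *For all $n,k\ge1$,*
$$
c\,n^{1/(4k)}\;\le\;\inf_S\operatorname{gap}_n(S)\;\le\;C\,n^{1/(4k)},
$$
*where the infimum is over all $k$-summaries. The upper bound is achieved by $S=(D_{m_1},\dots,D_{m_k})$ with $m_j=n^{(2j-1)/(2k)}$. For $k=1$, writing $\mathbf D=(D_{\sqrt n}(\pi_i))_{i\in[n]}$, we have*
$$
c\min\{1,n^{-1/2}\|\mathbf D\|_{4/3}\}\;\le\;V(\boldsymbol\pi)\;\le\;C\min\{1,n^{-1/4}\|\mathbf D\|_{4/3}\}.
\tag{2}
$$

The proof gives explicit bounds on $V$ for every $k$; see (8). In particular, the marginal TV distance is not the best single number to record, and $\Theta(\log n)$ numbers are necessary and sufficient for a bounded gap.

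The statistic $D_{\sqrt n}$ has two unusual features: it depends on $n$, and it is not itself an $f$-divergence. Both are unavoidable.

**Theorem 2.**

*(a) For every $k$ and every fixed $k$-summary $S$, there is a $c_S>0$ such that $\operatorname{gap}_n(S)\ge c_S\sqrt n$ for all $n$.*

*(b) Let $n\ge1$, and let $f_1,\dots,f_k:(0,\infty)\to\mathbb R$ be any finitely many convex functions vanishing at $1$. There are two pairs $\pi,\pi'$ of strictly positive distributions that have the same $f_j$-divergence for every $j$, while*
$$
V(\pi'^{\,n})\ge c\sqrt n\,V(\pi^n)>0 .
$$
*The constant $c$ does not depend on $n$, $k$ or the $f_j$.*

For instance, supplementing the marginal TV distances with the Hellinger, KL, $\chi^2$ and any finite number of Rényi divergences of finite order does not improve the order of the gap. All our lower bounds use only strictly positive distributions, so they also apply to statistics that are finite and continuous only there.

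Our last result concerns gaps close to $1$, where constant-factor formulas no longer suffice.

**Theorem 3.** *For $n\ge2$ and $0<\varepsilon\le1/400$, let $K(n,\varepsilon)$ be the least $k$ for which some $k$-summary has $\operatorname{gap}_n\le1+\varepsilon$. Then*
$$
\frac{c}{\sqrt\varepsilon}\Big(1+\frac{\log n}{\log(1/\varepsilon)}\Big)\;\le\;K(n,\varepsilon)\;\le\;\frac{C\log n}{\sqrt\varepsilon}.
$$

The two bounds have the same order when either $n$ or $\varepsilon$ is held fixed. The upper bound does not depend on the alphabet sizes or on how small $V$ is. It concerns the information in the summaries, and we make no claim about the running time of decoding them.

**Open problem.** The bounds in Theorem 3 differ by a factor of at most $O(\log(1/\varepsilon))$. What is the exact order of $K(n,\varepsilon)$ when $n$ and $1/\varepsilon$ grow together?

**Related work.** The closest results are the $\sqrt n$ theorem of Kontorovich [2025] and the formula of Avital et al. [2026]. The latter builds on Kontorovich [2026] and a moment estimate of Latała [1997], and we use it as Lemma 1. Smirnov [2026] independently obtained a constant-factor formula for Bernoulli products. The upper bound in Theorem 1 comes from sampling the formula of Avital et al. at $k$ scales. Pensia et al. [2024] showed that the Hellinger distance alone does not characterize the sample complexity of weak detection. We are not aware of earlier lower bounds that cover arbitrary continuous statistics of the marginals.

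On the algorithmic side, Feng et al. [2024] and Fu [2026] approximate $V$ deterministically by repeatedly compressing a partial product to a size polynomial in $n$. In our setting, each coordinate is compressed once, with no knowledge of the others. The function $h_\pi$ of Section 2.5 also appears in the randomized algorithm of Anand et al. [2026].

Our model of continuous encoding with arbitrary decoding follows the nonlinear widths of DeVore et al. [1989], as does the use of the Borsuk–Ulam theorem. The exponent $1/(4k)$ reflects the classical widths of Lipschitz classes [Tikhomirov, 1960]: $\log D_m$ is a function of $\log m\in[0,\log n]$ with slopes in $[\frac12,1]$. The appendix adapts Dudley's [1974] nearest-point method for approximating convex sets.

## 2 Proofs

### 2.1 Scores and the constant-factor formula

Given a pair $\pi=(P,Q)$, put $M=(P+Q)/2$. The *score* of $\pi$ is the random variable $U=(P-Q)/(P+Q)$, under the law $M$. It is centered, $|U|\le1$, and $\mathbb E|U|=\|P-Q\|_{\mathsf{TV}}$. Conversely, a centered variable $U$ with $|U|\le 1$ on a finite probability space $(\Omega,M)$ is the score of the pair $P=(1+U)M$, $Q=(1-U)M$. We will specify pairs in this way. For independent scores $U_i$ of the $\pi_i$,
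$$
V(\boldsymbol\pi)=\frac12\,\mathbb E\Big|\prod_i(1+U_i)-\prod_i(1-U_i)\Big|.
\tag{3}
$$

Let $\varphi(x)=x^2/(1+|x|)$, a convex function. Then $\psi_\pi(t)=\mathbb E\varphi(U/t)$ and
$$
\tfrac12\min\{|x|,x^2\}\le\varphi(x)\le\min\{|x|,x^2\}.
\tag{4}
$$
Directly from the definition of $\varphi$,
$$
\min\{y,y^2\}\,\psi_\pi(t)\le\psi_\pi(t/y)\le\max\{y,y^2\}\,\psi_\pi(t),\qquad t,y>0.
\tag{5}
$$
In particular,
$$
\frac{\min\{y,y^2\}}m\le\psi_\pi(t)\le\frac{\max\{y,y^2\}}m,\qquad\text{where } y=D_m(\pi)/t.
\tag{6}
$$
The function $\psi_\pi(t)$ is jointly continuous in $(\pi,t)$, and strictly decreasing in $t$ when $P\ne Q$. Also $D_m(\pi)\le m\|P-Q\|_{\mathsf{TV}}$ by (4). Hence $D_m$ is continuous on each alphabet.

Let $\tau=\tau(\boldsymbol\pi)$ solve $\sum_i\psi_{\pi_i}(\tau)=1$, with $\tau=0$ if $P_i=Q_i$ for all $i$.

**Lemma 1** (Avital et al. [2026]). $V(\boldsymbol\pi)\asymp\min\{1,\tau(\boldsymbol\pi)\}$.

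*Proof.* Assume $\tau>0$. Theorem 1.2 of the cited paper states that $V(\boldsymbol\pi)\asymp\min\{1,t_0\}$, where $t_0$ solves
$$
\sum_i\log\mathbb E\sqrt{1+U_i^2/t_0^2}=\tfrac12 .
$$
Each summand lies in $[0,\frac12]$, and $\varphi(x)/2\le\sqrt{1+x^2}-1\le\varphi(x)$. Therefore $\sum_i\psi_{\pi_i}(t_0)\asymp1$, and (5) gives $t_0\asymp\tau$. ∎

### 2.2 Antipodal pairs

The following lemma supplies the lower bounds in Theorems 1 and 2(a). We use the Borsuk–Ulam theorem in this form: if $k<N$, then every continuous map from the boundary of $[-1,1]^N$ to $\mathbb R^k$ takes the same value at some pair of points $x,-x$.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $m_0,\dots,m_k$ be positive integers, and let $0<\alpha_j\le\beta_j$ satisfy*
$$
\frac{\alpha_{j+1}}{\beta_j}\ge2\sqrt{\frac{m_{j+1}}{m_j}},\qquad
\frac{\beta_{j+1}}{\alpha_j}\le\frac{m_{j+1}}{2m_j},\qquad 0\le j<k.
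\tag{7}
$$
*Then for every $k$-summary $S$ there is a $j$ with $\operatorname{gap}_{m_j}(S)\ge c_0\beta_j/\alpha_j$.*

*Proof.* Note that (7) forces $m_{j+1}\ge16m_j$. For $x=(x_0,\dots,x_k)\in[-1,1]^{k+1}$, put
$$
t_j=t_j(x)=\frac{\alpha_j^{(1-x_j)/2}\,\beta_j^{(1+x_j)/2}}{2\beta_k}\le\frac12 .
$$
Let $\pi_x$ be the pair whose score takes each of the values $\pm t_j$ with probability $1/(4m_j)$, and is $0$ otherwise. It has a fixed alphabet of size $2k+3$, is strictly positive, and depends continuously on $x$.

For $i<j$, (7) gives
$$
2^{j-i}\sqrt{m_j/m_i}\;\le\; t_j/t_i\;\le\;2^{-(j-i)}\,m_j/m_i .
$$
Consider the sum
$$
m_j\psi_{\pi_x}(t_j)=\frac12\sum_{i=0}^k\frac{m_j}{m_i}\,\varphi(t_i/t_j).
$$
Its summand with $i=j$ equals $\frac12$. By (4), the summand is at most $4^{-(j-i)}$ for $i<j$, and at most $2^{-(i-j)}$ for $i>j$. Hence $\frac14\le m_j\psi_{\pi_x}(t_j)\le1$. By (5) and Lemma 1,
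$$
V(\pi_x^{m_j})\asymp t_j(x)\qquad\text{for all } x \text{ and } j .
$$

The Borsuk–Ulam theorem gives a boundary point $x$ with $S(\pi_x)=S(\pi_{-x})$. Replacing $x$ by $-x$ if necessary, we have $x_j=1$ for some $j$. Then $t_j(x)/t_j(-x)=\beta_j/\alpha_j$, and comparing $\pi_x^{m_j}$ with $\pi_{-x}^{m_j}$ proves the claim. ∎

### 2.3 Proof of Theorem 1

*Lower bound.* Let $R=\lfloor n^{1/k}\rfloor$. If $R<16$, then $n^{1/(4k)}<2$ and there is nothing to prove. Otherwise, apply Lemma 2 with
$$
m_j=R^j\le n,\qquad \alpha_j=\sqrt2\,R^{3j/4-1/8},\qquad\beta_j=R^{3j/4+1/8}/\sqrt2 .
$$
Both conditions in (7) hold with equality, and $\beta_j/\alpha_j=R^{1/4}/2\ge1$. Thus $\operatorname{gap}_n(S)\gtrsim R^{1/4}\gtrsim n^{1/(4k)}$.

*Upper bound.* Now let $m_j=n^{(2j-1)/(2k)}$ for $j\in[k]$, and $\lambda=n^{1/(4k)}$. Define
$$
\Psi_i(t)=\min_{j\in[k]}\frac1{m_j}\max\Big\{\frac{D_{m_j}(\pi_i)}t,\frac{D_{m_j}(\pi_i)^2}{t^2}\Big\},\qquad
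T=\inf\Big\{t>0:\sum_i\Psi_i(t)\le1\Big\}.
$$
The number $T$ depends only on the summaries. We show that $\tau\le T\le2\lambda\tau$. By Lemma 1, this yields
$$
c\,n^{-1/(4k)}\min\{1,T\}\le V(\boldsymbol\pi)\le C\min\{1,T\}.
\tag{8}
$$

By (6), $\psi_{\pi_i}\le\Psi_i$, so $\tau\le T$. For the other inequality we may assume $\tau>0$. Fix $i$ and put $m=\min\{n,1/\psi_{\pi_i}(\tau)\}\in[1,n]$. There is a $j$ with $r:=m_j/m\in[\lambda^{-2},\lambda^2]$. Since $m_j\psi_{\pi_i}(\tau)\le r$, the lower bound in (6) gives $D_{m_j}(\pi_i)/\tau\le\max\{r,\sqrt r\}$.

Put $y=D_{m_j}(\pi_i)/(\lambda\tau)$. If $r\ge1$, then $y\le r$ and $y^2\le r^2/\lambda^2\le r$. If $r<1$, then $y^2\le y\le\sqrt r/\lambda\le r$. In both cases,
$$
\Psi_i(\lambda\tau)\le\frac r{m_j}=\frac1m\le\psi_{\pi_i}(\tau)+\frac1n .
$$
Summing over $i$ gives $\sum_i\Psi_i(\lambda\tau)\le2$. Since $\Psi_i(2t)\le\Psi_i(t)/2$, we get $T\le2\lambda\tau$.

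*The bounds (2).* Assume $\tau>0$, and put $\mathbf y=\mathbf D/t$. By (6) and Hölder's inequality,
$$
\sum_i\psi_{\pi_i}(t)\le n^{-1/2}\big(\|\mathbf y\|_1+\|\mathbf y\|_2^2\big)\le n^{-1/4}\|\mathbf y\|_{4/3}+n^{-1/2}\|\mathbf y\|_{4/3}^2 .
$$
The right side equals $\frac34$ at $t=2n^{-1/4}\|\mathbf D\|_{4/3}$, so $\tau$ is at most this value.

At $t=\tau$, (6) gives $\sum_i\min\{y_i,y_i^2\}\le\sqrt n$. The entries of $\mathbf y$ exceeding $1$ have $\ell_1$ norm at most $\sqrt n$, and the remaining entries have $\ell_2$ norm at most $n^{1/4}$. Each part therefore has $\ell_{4/3}$ norm at most $\sqrt n$, so $\|\mathbf D\|_{4/3}\le2\sqrt n\,\tau$. Lemma 1 completes the proof. ∎

### 2.4 Proof of Theorem 2

*Part (a).* Suppose that $\inf_n\operatorname{gap}_n(S)/\sqrt n=0$. Since gaps are at least $1$, this ratio tends to zero along a sequence $n\to\infty$. By monotonicity, all the gaps are finite.

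Take $m_0=1$, $\alpha_0=1$ and $\beta_0>\operatorname{gap}_1(S)/c_0$. Given $m_j,\alpha_j,\beta_j$ and a candidate $m_{j+1}$, define $\alpha_{j+1},\beta_{j+1}$ by equality in (7). Then
$$
\frac{\beta_{j+1}}{\alpha_{j+1}}=\frac{\alpha_j}{4\beta_j\sqrt{m_j}}\,\sqrt{m_{j+1}} .
$$
By our supposition, $m_{j+1}$ can be chosen so that this ratio exceeds $\operatorname{gap}_{m_{j+1}}(S)/c_0\ge1$. After $k$ steps we have contradicted Lemma 2.

*Part (b).* For a strictly positive pair with score $U$, the $f_j$-divergence is
$$
\sum_\omega Q(\omega)f_j\Big(\frac{P(\omega)}{Q(\omega)}\Big)=\mathbb E g_j(U),\qquad g_j(u)=(1-u)f_j\Big(\frac{1+u}{1-u}\Big).
$$
The function $g_j$ is convex on $(-1,1)$ and vanishes at $0$. Hence
$$
G_j(u)=\frac{g_j(u)+g_j(-u)}{2u}
$$
is nonnegative and nondecreasing on $(0,\frac12]$, and has a finite limit at $0$. Write $G=(G_1,\dots,G_k)$. If $U$ is symmetric and $|U|\le\frac12$, the vector of divergences is $\mathbb E[|U|\,G(|U|)]$, where $U=0$ contributes zero.

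The differences $G(v)-G(v')$ with $v,v'\in(0,\frac12]$ span a subspace of $\mathbb R^k$. Fix a basis of it consisting of such differences, $G(v_l)-G(v_l')$. For small $u>0$, expand
$$
G(nu)-G(u)=\sum_l b_l\,\big(G(v_l)-G(v'_l)\big).
\tag{9}
$$
The left side tends to $0$ as $u\to0$, and hence so does every $b_l$. Fix $u$ so small that
$$
nu\le\tfrac12,\qquad \sum_l|b_l|\le n^{-1/2},\qquad u\sum_l|b_l|\,(1/v_l+1/v_l')<1 .
$$
Interchanging $v_l$ and $v_l'$ where necessary and discarding zero terms, we may assume that all $b_l>0$.

Define $\pi$ and $\pi'$ by symmetric scores $U$ and $U'$ as follows.

- $|U|$ equals $u$ with probability $\frac12$, equals $v_l$ with probability $ub_l/(2v_l)$, and is $0$ otherwise.
- $|U'|$ equals $nu$ with probability $\frac1{2n}$, equals $v'_l$ with probability $ub_l/(2v'_l)$, and is $0$ otherwise.

The two vectors of divergences are
$$
\frac u2\Big(G(u)+\sum_lb_lG(v_l)\Big)\quad\text{and}\quad\frac u2\Big(G(nu)+\sum_lb_lG(v'_l)\Big),
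$$
and these agree by (9). On the other hand, (4) gives
$$
n\psi_\pi(\sqrt n\,u)\le\frac12+\frac{\sqrt n}2\sum_lb_l\le1,\qquad n\psi_{\pi'}(nu)\ge\frac{\varphi(1)}2=\frac14 .
$$
By (5) and Lemma 1, $0<V(\pi^n)\lesssim\sqrt n\,u$ and $V(\pi'^{\,n})\gtrsim nu$. ∎

### 2.5 Stability under simultaneous perturbation

For Theorem 3 we must show that small errors in all $n$ coordinates do not accumulate. Given a pair $\pi$ with score $U$, define
$$
h_\pi(w)=\mathbb E|U+w|-|w|,\qquad w\in\mathbb R .
$$
For $a\ge0$ we have $h_\pi(\pm a)=2\,\mathbb E(\mp U-a)_+$. Thus each of the functions $a\mapsto h_\pi(\pm a)$ is nonnegative, nonincreasing, convex and $2$-Lipschitz on $[0,\infty)$. Also $h_\pi(0)=\|P-Q\|_{\mathsf{TV}}$.

Write $V=V(\boldsymbol\pi)$. Let $V_{-i}$ be the distance with coordinate $i$ deleted, and let $W_i$ be the score of the product of the remaining pairs. Applying (3) to two factors gives
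$$
V=\mathbb E|U_i+W_i|,\qquad V_{-i}=\mathbb E|W_i|,\qquad V-V_{-i}=\mathbb E\,h_{\pi_i}(W_i).
\tag{10}
$$

**Lemma 3.** $\sum_{i}(V-V_{-i})\le CV$.

*Proof.* Assume $V>0$. Let $\mathbf P,\mathbf Q$ be the two product measures, and let $A=\{\mathbf P>\mathbf Q\}$. Put $v_i=\mathbb EU_i^2$ and $v=\sum_iv_i$. Since $\min\{a,b\}\le\sqrt{ab}$,
$$
\mathbf P(A^c)+\mathbf Q(A)=1-V\le\prod_i\mathbb E\sqrt{1-U_i^2}\le e^{-v/2}.
\tag{11}
$$
In the same way, $1-V_{-i}\le e^{(1-v)/2}$.

Regard $U_i$ as a function of the $i$th coordinate. Its mean is $v_i$ under $\mathbf P$ and $-v_i$ under $\mathbf Q$. The nonnegative measure $(1-U_i)P_i=(1+U_i)Q_i$ has mass $1-v_i$. For each value of the $i$th coordinate, the probabilities of the corresponding section of $A$ under the two remaining products differ by at most $V_{-i}$. Integrating against this measure gives
$$
\mathbb E_{\mathbf P}[(1-U_i)1_A]-\mathbb E_{\mathbf Q}[(1+U_i)1_A]\le(1-v_i)V_{-i}.
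$$
Since $V=\mathbf P(A)-\mathbf Q(A)$, this rearranges to
$$
(1-v_i)(V-V_{-i})\le\operatorname{Cov}_{\mathbf P}(U_i,1_A)+\operatorname{Cov}_{\mathbf Q}(U_i,1_A).
$$
Add the inequality $v_i(V-V_{-i})\le v_ie^{(1-v)/2}$ and sum over $i$. With $Z=\sum_iU_i$, we obtain
$$
\sum_i(V-V_{-i})\le\operatorname{Cov}_{\mathbf P}(Z,1_A)+\operatorname{Cov}_{\mathbf Q}(Z,1_A)+ve^{(1-v)/2}.
$$
The last term is at most $2\sqrt e\,(1-e^{-v/2})\le2\sqrt e\,V$, by (11).

We bound the first covariance in two ways, using $P_i\le2M_i$. By Cauchy–Schwarz and (11), it is at most $(2ve^{-v/2})^{1/2}\le C$. Splitting each $U_i$ at level $\tau$ and using (4), it is also at most
$$
\mathbb E_{\mathbf P}|Z-\mathbb E_{\mathbf P}Z|\le\Big(2\sum_i\mathbb E\,U_i^21_{\{|U_i|\le\tau\}}\Big)^{1/2}+4\sum_i\mathbb E\,|U_i|1_{\{|U_i|>\tau\}}\le10\tau .
$$
The same two bounds hold for the second covariance. Both covariances are therefore $\lesssim\min\{1,\tau\}\lesssim V$, by Lemma 1. ∎

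**Lemma 4.** *Suppose that for every $i$, the pairs $\pi_i$ and $\pi_i'$ have the same TV distance $\delta_i$, and that*
$$
|h_{\pi_i}(w)-h_{\pi_i'}(w)|\le\gamma\Big(\min\{h_{\pi_i}(w),h_{\pi'_i}(w)\}+\frac{\delta_i+|w|}n\Big),\qquad w\in\mathbb R.
\tag{12}
$$
*Then $V(\boldsymbol\pi')\le e^{C\gamma}V(\boldsymbol\pi)$.*

*Proof.* Place $\pi_i$ and $\pi_i'$ on disjoint alphabets, and let $\pi_i^{(s)}=(1-s)\pi_i+s\pi_i'$ for $s\in[0,1]$. The law of its score is the corresponding mixture. So its TV distance is $\delta_i$, and $h_{\pi_i^{(s)}}=(1-s)h_{\pi_i}+sh_{\pi_i'}$.

Let $V(s)$, $V_{-i}(s)$ and $W_i(s)$ refer to the tuple $(\pi_i^{(s)})_{i\in[n]}$. By (10), the distance is affine in the mixing weight of each coordinate separately. Hence $V(s)$ is a polynomial, and
$$
\frac{d}{ds}V(s)=\sum_i\mathbb E\big[h_{\pi'_i}(W_i(s))-h_{\pi_i}(W_i(s))\big].
$$
By (12) and (10), this is at most
$$
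\gamma\sum_i\Big(V(s)-V_{-i}(s)+\frac{\delta_i+V_{-i}(s)}n\Big)\le C\gamma\,V(s).
$$
The last step uses Lemma 3 and the data processing bounds $\delta_i,V_{-i}(s)\le V(s)$. Integrating over $s\in[0,1]$ proves the claim. ∎

### 2.6 Proof of Theorem 3

*Upper bound.* Lemma 5 in the appendix provides a summary of dimension $O(\eta^{-1}\log n)$ such that equal summaries imply (12) with $\gamma=C\eta^2$. By Lemma 4, its gap is at most $e^{C\eta^2}$. Take $\eta=c\sqrt\varepsilon$.

*Lower bound.* Let $d\ge1$ be an integer and put $B=768d^2$. Let $J\ge0$ be the largest integer with $B^{6J}\le n-1$. We claim that every $k$-summary $S$ with $k<d(J+1)$ satisfies
$$
\operatorname{gap}_n(S)\ge1+\frac1{300d^2}.
\tag{13}
$$
Taking $d=\lfloor(400\varepsilon)^{-1/2}\rfloor$ then gives $K(n,\varepsilon)\ge d(J+1)$. Since $B\le2/\varepsilon$, this is the required bound.

To prove (13), we place $d$ perturbations at each of $J+1$ widely separated scales. Let $x=(x_{j,b})\in[-1,1]^{d(J+1)}$, with $0\le j\le J$ and $b\in[d]$. Generate a variable $Y_j$ as follows.

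1. Choose $b\in[d]$ uniformly and start from the value $b/d$.
2. With probability $\frac12+\frac14x_{j,b}$, add $\pm\frac1{2d}$ with a fair sign.
3. Multiply the result by an independent fair sign.

Then $Y_j$ is symmetric and $|Y_j|\le2$. Let $X$ equal $B^{4j}Y_j$ with probability $B^{-6j}/4$, in which case we say that it is at *level* $j$, and let $X=0$ with the remaining probability. Let $\pi_x$ be the pair with score $\zeta X$, where $\zeta>0$ will be chosen small depending only on $n$ and $d$. This pair has a fixed alphabet, is strictly positive, and is continuous in $x$.

By the Borsuk–Ulam theorem, $S(\pi_x)=S(\pi_{-x})$ for some boundary point $x$. We may assume that $x_{j,b}=1$ for some $j,b$, which we now fix. Let $m=B^{6j}\le n-1$, let $X_1,\dots,X_m$ be independent copies of $X$, and let $\xi$ be an independent fair sign. Put
$$
L(x)=\mathbb E_x\Big|\frac bd\,\xi+B^{-4j}\sum_{l=1}^mX_l\Big| .
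$$
Let $L_0(x)$ be the same expectation with every $X_l$ that is not at level $j$ replaced by $0$.

The levels below $j$ contribute to the sum a centered variable of variance at most $\sum_{i<j}B^{-2(j-i)}\le2B^{-2}$. The levels above $j$ contribute a variable of $L^1$ norm at most $\frac12\sum_{i>j}B^{-2(i-j)}\le B^{-1}$. Therefore
$$
|L(\pm x)-L_0(\pm x)|\le3/B.
\tag{14}
$$

Next, the identity $\frac12(|z+a|+|z-a|)-|z|=(a-|z|)_+$, valid for $a\ge0$, gives
$$
\Delta(w):=\mathbb E_x|Y_j+w|-\mathbb E_{-x}|Y_j+w|=\sum_{b'\in[d]}\frac{x_{j,b'}}{4d}\Big(\frac1{2d}-\Big||w|-\frac{b'}d\Big|\Big)_+ .
$$
For each $w$, at most one summand is nonzero. Hence $|\Delta|\le1/(8d^2)$ everywhere, and $\Delta(\pm b/d)=1/(8d^2)$.

In $L_0$, change the law of the $m$ variables from $-x$ to $x$ one at a time. Each step changes the expectation by $\mathbb E\Delta(W)/(4m)$, where $W$ is $b\xi/d$ plus the other $m-1$ terms. With probability at least $\frac34$, those terms all vanish. Thus
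$$
L_0(x)-L_0(-x)\ge\frac14\Big(\frac34-\frac14\Big)\frac1{8d^2}=\frac1{64d^2}.
$$
By (14), $L(x)-L(-x)\ge1/(128d^2)$. Moreover $1/d\le L(-x)\le1+\frac12+3/B\le2$, the first inequality by Jensen's. So
$$
L(x)/L(-x)\ge1+\frac1{256d^2}.
$$

Finally, form two tuples, each consisting of $m$ copies of $\pi_x$ or of $\pi_{-x}$, together with the pair whose score is $\zeta B^{4j}b\xi/d$. They have length at most $n$ and the same summaries. Expanding (3), their distances are
$$
\zeta B^{4j}L(\pm x)+O(\zeta^3),
$$
where the implied constant depends only on $n$ and $d$. Choosing $\zeta$ sufficiently small at the outset gives (13). ∎

## Appendix A. Auxiliary lemma

**Lemma 5.** *For $n\ge2$ and $0<\eta\le1$, there is a summary $S$ of dimension at most $C\eta^{-1}\log n$ with the following property. If $S(\pi)=S(\pi')$, then $\pi$ and $\pi'$ have the same TV distance $\delta$, and*
$$
|h_\pi(w)-h_{\pi'}(w)|\le C\eta^2\Big(\min\{h_\pi(w),h_{\pi'}(w)\}+\frac{\delta+|w|}n\Big),\qquad w\in\mathbb R .
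$$

*Proof.* Put $r_j=(e^{j\eta}-1)/\sqrt n$ for $j\in[N]$, where $N$ is the least index with $r_N^4\ge2$. Then $N\lesssim\eta^{-1}\log n$. Define $\kappa_j$ by $1+\kappa_j=(r_{j+1}/r_j)^4$. Since
$$
\frac{r_{j+1}}{r_j}=1+(e^\eta-1)\Big(1+\frac1{\sqrt n\,r_j}\Big)\le4,
$$
we have
$$
\kappa_j\le C,\qquad\kappa_j^2\le C\eta^2\Big(1+\frac1{nr_j^2}\Big).
\tag{15}
$$

*The summary.* Let $\delta=h_\pi(0)$, and let $u$ be either of the functions $a\mapsto h_\pi(\pm a)$ on $[0,\infty)$. Let $a_j$ minimize
$$
u(a)^2+r_j^4(\delta+a)^2,\qquad a\ge0 .
$$
This objective is strictly convex in $a$ and jointly continuous in $(\pi,a)$, and its minimizer lies in $[0,r_j^{-2}]$. Hence $a_j$ is continuous in $\pi$. The summary records $\delta$ and all the points $(a_j,u(a_j))$ for both signs, which makes $4N+1$ numbers.

*Supporting lines.* If $\delta=0$, then $u\equiv0$, so assume $\delta>0$. We have $u(a_j)>0$: otherwise $a_j>0$, and decreasing $a_j$ slightly would lower the second term to first order while raising the first only to second order. Put
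$$
\rho_j=\frac{u(a_j)}{\delta+a_j},\qquad\sigma_j=\frac{r_j^4}{\rho_j}.
$$
Both are determined by the summary, and $\min\{\rho_j,\sigma_j\}\le r_j^2$. The first-order optimality condition and convexity give
$$
u(a)\ge u(a_j)-\sigma_j(a-a_j),\qquad a\ge0.
\tag{16}
$$

Increasing the weight $r_j^4$ cannot increase the minimizer, so $a_1\ge\dots\ge a_N$. Also $a_N=0$, because $u$ is $2$-Lipschitz and $r_N^4\ge2$. It follows that $\rho_j$ is nondecreasing in $j$. So is $\sigma_j$: this follows from (16) if $a_{j+1}<a_j$, and from the definition if $a_{j+1}=a_j$. Consequently, the three factors in
$$
\frac{\sigma_{j+1}}{\sigma_j}\cdot\frac{u(a_{j+1})}{u(a_j)}\cdot\frac{\delta+a_j}{\delta+a_{j+1}}=1+\kappa_j
\tag{17}
$$
are all at least $1$, and hence all at most $1+\kappa_j$.

*The error.* Let $\tilde u$ be the corresponding function for a pair $\pi'$ with the same summary. For $a\in[a_{j+1},a_j]$, convexity and (16) place both $u(a)$ and $\tilde u(a)$ between
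$$
u(a_j)+\sigma_j(a_j-a)\qquad\text{and}\qquad u(a_j)+\sigma_{j+1}(a_j-a).
$$
By (17), they differ by at most $\kappa_j\sigma_j(a_j-a_{j+1})$. By (16) and (17),
$$
\sigma_j(a_j-a_{j+1})\le u(a_{j+1})-u(a_j)\le\kappa_j\rho_j(\delta+a_j),
\qquad a_j-a_{j+1}\le\kappa_j(\delta+a_j).
$$
Combining these with (15),
$$
|u(a)-\tilde u(a)|\le\kappa_j^2(\delta+a_j)\min\{\rho_j,\sigma_j\}
\le\kappa_j^2\min\{u(a_j),\,r_j^2(\delta+a_j)\}
\le C\eta^2\Big(u(a_j)+\frac{\delta+a_j}n\Big).
$$
This is the required bound, since $u(a_j)\le\min\{u(a),\tilde u(a)\}$ and $\delta+a_j\le C(\delta+a)$.

For $a\ge a_1$, both $u(a)$ and $\tilde u(a)$ lie between $\max\{0,u(a_1)-\sigma_1(a-a_1)\}$ and $u(a_1)$. They therefore differ by at most
$$
\min\{\rho_1,\sigma_1\}(\delta+a)\le r_1^2(\delta+a)\le4\eta^2(\delta+a)/n. \qquad ∎
$$
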